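# Newton Temporal Difference Learning without a Convergent Preconditioner

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that Newton TD can converge almost surely even though its preconditioner does not converge and has an unbounded inverse. The setting is on-policy evaluation with finitely many states, linearly independent features, bounded rewards and regularly decreasing two-timescale step-sizes. Suppose that the parameter step-size satisfies $t^{-a}\le\alpha_t=o(1/\log t)$ for some $a<1$. Then Newton TD converges on every ergodic Markov problem if and only if the matrix step-size satisfies $\beta_t=o(\log\log t/\log t)$. After a scalar normalization of the update, $\beta_t$ may vanish arbitrarily slowly. With non-summable $\alpha_t=O(1/t)$, the normalized algorithm converges on every stationary ergodic process, whereas the original one can diverge.

## 1. Newton-Type Preconditioned TD Algorithms

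Yao, Bhatnagar and Szepesvári (2009) introduced the Newton TD (NTD) algorithm. Their convergence proof first shows that the preconditioner converges. This paper studies NTD when that first step is false.

There are $N\ge2$ states, with features $\phi(i)\in\mathbb R^n$. The matrix $\Phi$ with rows $\phi(i)^\top$ has rank $n$. We observe one trajectory of states $s_t$ and uniformly bounded rewards $r_t$. For a discount factor $\gamma\in[0,1)$, put

$$\phi_t=\phi(s_t),\qquad \psi_t=\gamma\phi_{t+1}-\phi_t,\qquad \delta_t=r_t+\psi_t^\top\theta_t .$$

Let $A=E[\phi_t\psi_t^\top]$ and $b=E[\phi_tr_t]$ in steady state, where each state $i$ has probability $\pi_i>0$. Cauchy–Schwarz gives $-x^\top Ax\ge(1-\gamma)E(\phi_t^\top x)^2$, so the target $\theta^*=-A^{-1}b$ exists. The algorithms we consider have the form

$$A_{t+1}=(1-\beta_t)A_t+\beta_t\phi_t\psi_t^\top,\qquad \theta_{t+1}=\theta_t+\alpha_th_t\delta_t, \tag{1}$$

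with deterministic $\alpha_t>0$ and $\beta_t\in(0,1)$, and arbitrary $A_0,\theta_0$. NTD uses the gain $h_t=-A_t^{-1}\phi_t$. Zap TD, the policy evaluation form of the method of Devraj and Meyn (2017), uses $h_t=-A_{t+1}^{-1}\phi_t$. We set $h_t=0$ if the matrix to be inverted is singular. Under our convergence theorems this happens only finitely often.

Yao et al. prove that $\theta_t\to\theta^*$ almost surely (a.s.) under two assumptions.

**(A1)** Both step-size sequences are non-summable and square-summable, and $\alpha_t=o(\beta_t)$.

**(A2)** The sequences $A_t$ and $A_t^{-1}$ are bounded.

Later work treats more general problems. Chen et al. (2019; 2020) analyze Zap algorithms for optimal stopping and for nonlinear approximation, the latter with a regularized inverse. They use step-sizes of order $1/t$ and $t^{-\rho}$ with $1/2<\rho<1$. Lauand and Meyn (2024) dispense with square-summability for polynomial step-sizes on a single timescale. Mahadevan et al. (2026) prove stability and convergence of Lipschitz two-timescale recursions with Markov noise. The two-timescale arguments in these papers rely on the fast iterate tracking its target.

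Our argument needs $A_t$ to be close to $A$ only most of the time. A deterministic bound controls the gain at the remaining times. Table 1 summarizes the results.

*Table 1.* Conditions for almost sure convergence. The last three rows assume (R), and the conditions on $\alpha_t$ in (M) or (E), of Section 2.

| Result | Algorithm | Data | Decay of $\beta_t$ | (A2) |
|---|---|---|---|---|
| Yao et al. | NTD | Markov | $\sum\beta_t^2<\infty$ | assumed |
| Theorem 2 | NTD, Zap TD | Markov | $o(\log\log t/\log t)$ | may fail |
| Theorem 1 | normalized NTD | Markov | $o(1)$ | may fail |
| Theorem 1 | normalized NTD | stationary ergodic | $o(1)$ | may fail |

Several ingredients are borrowed. Lazaric et al. (2010) observed that the empirical Bellman operator of a trajectory is a contraction once its last transition is adjusted. Weighted least-squares operators are bounded uniformly in the weights (Stewart, 1989; Todd, 1990), and we use the proof of Ben-Tal and Teboulle (1990). Steps 3 and 4 below combine these two ideas. The normalization and the logarithmic potential come from recursive least squares (cf. Lai & Wei, 1982). Steps 1 and 6 are standard arguments (Kushner & Clark, 1978; Walk & Zsidó, 1989; Benaïm, 1999), included for completeness.

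## 2. The Normalized Newton TD Algorithm

Normalized NTD is (1) with

$$h_t=M_t^{-1}\phi_t,\qquad M_t=\beta_t\phi_t\phi_t^\top-A_t .$$

When $A_t$ and $M_t$ are invertible, the Sherman–Morrison formula gives

$$-A_t^{-1}\phi_t=\eta_tM_t^{-1}\phi_t,\qquad \eta_t=1-\beta_t\phi_t^\top A_t^{-1}\phi_t=\frac1{1-\beta_t\phi_t^\top M_t^{-1}\phi_t}. \tag{2}$$

The algorithm therefore divides the NTD step by a scalar. It adds no tuning parameter and only $O(n)$ operations per step.

We use one of two data models, together with a regularity condition.

**(M)** The states form an irreducible aperiodic Markov chain with transition matrix $P$ and any initial law. Given the states, the rewards are independent, and the law of $r_t$ depends only on $(s_t,s_{t+1})$. Moreover, $\sum\alpha_t=\infty$ and $\sum e^{-c/\alpha_t}<\infty$ for every $c>0$.

**(E)** The process $(s_t,r_t)$ is stationary and ergodic. The sequence $\alpha_t$ is eventually nonincreasing, $\sum\alpha_t=\infty$ and $\alpha_t=O(1/t)$.

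**(R)** The sequences $\beta_t$ and $\alpha_t/\beta_t$ are eventually nonincreasing and tend to zero, and $\beta_{t+1}/\beta_t\to1$.

The exponential condition in (M) holds if $\sum\alpha_t^2<\infty$ or if $\alpha_t=o(1/\log t)$. Model (E) involves no Markov or mixing property. For example, $s_t$ may label the feature vector of a stationary ergodic system with an infinite state space, provided only finitely many feature vectors occur. Condition (R) allows $\beta_t$ to decay arbitrarily slowly.

**Theorem 1** (Convergence of normalized NTD)**.** *Assume (R), and either (M) or (E).*

*(a) Normalized NTD satisfies $\theta_t\to\theta^*$ a.s.*

*(b) NTD satisfies $\theta_t\to\theta^*$ a.s. on the event that $A_t$ is eventually invertible and $\limsup_t\beta_t|\phi_t^\top A_t^{-1}\phi_t|<\infty$. This event contains the event (A2).*

*Proof.* Norms are Euclidean or the induced operator norms. The constant $C$ may change from line to line and, in pathwise estimates, may depend on the path. Call $\sum_{t=k}^{m-1}\alpha_t$ the *mass* of $[k,m)$. For a sequence $x_t$, define

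$$\mathcal S(x_t)=\limsup_{k\to\infty}\ \max\Big\{\Big\|\sum_{t=k}^{m-1}\alpha_tx_t\Big\| : [k,m)\text{ has mass at most }1\Big\}.$$

This functional is subadditive, $\mathcal S(1)=1$, and $\mathcal S(x_t)\le\mathcal S(y_t)$ if $\|x_t\|\le y_t$ eventually. By (R) and summation by parts, every nonnegative sequence $V_t$ satisfies, for large $k$,

$$\sum_{t=k}^{m-1}\frac{\alpha_t}{\beta_t}(V_t-V_{t+1})\le\frac{\alpha_k}{\beta_k}V_k. \tag{3}$$

*Step 1: averaging on the slow timescale.* Let $X_t=f(s_t,r_t,\dots,s_{t+\ell},r_{t+\ell})$, where $f$ is real, bounded and measurable, with steady-state mean zero. We show, without using (R), that $\mathcal S(X_t)=0$ a.s.

Under (E), for any $\varepsilon>0$ the ergodic theorem gives $|\sum_{u<t}X_u|\le\varepsilon t$ eventually. Summation by parts then gives

$$\Big|\sum_{t=k}^{m-1}\alpha_tX_t\Big|\le\varepsilon\Big(m\alpha_{m-1}+k\alpha_k+\sum_{t=k+1}^{m-1}t(\alpha_{t-1}-\alpha_t)\Big)=\varepsilon\Big(2k\alpha_k+\sum_{t=k}^{m-1}\alpha_t\Big).$$

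This suffices because $k\alpha_k$ is bounded.

Under (M), let $\mathcal F_u=\sigma(s_0,r_0,\dots,r_{u-1},s_u)$. There is $\lambda\in(0,1)$ with $|E[X_t\mid\mathcal F_u]|\le C\lambda^{t-u}$ for $u\le t$. Partition the large times into consecutive blocks of mass between $\varepsilon$ and $2\varepsilon$. Let $Y_j=\sum\alpha_tX_t$ over the $j$th block $[k,m)$, and let $a_j$ be the largest step-size in this block.

Then $|E[Y_j\mid\mathcal F_k]|\le Ca_j$. The Doob martingale of $Y_j$ has its increment at time $u\ge k$ bounded by $C\sum_{t=k}^{m-1}\alpha_t\lambda^{|t-u|}$. By Young's convolution inequality, the squares of these bounds sum to at most $Ca_j$. Azuma's inequality gives, for $x>0$,

$$\Pr\big(|Y_j-E[Y_j\mid\mathcal F_k]|>x\big)\le2e^{-x^2/(Ca_j)}.$$

This is summable in $j$ by (M), so $Y_j\to0$ a.s. An interval of mass at most one consists of at most $1/\varepsilon$ full blocks and two partial blocks. Hence $\mathcal S(X_t)\le4\varepsilon\sup|f|$, and we let $\varepsilon\to0$.

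*Step 2: the preconditioner is accurate most of the time.* For $X_t$ as above, let $y_{t+1}=(1-\beta_t)y_t+\beta_tX_t$. Fix $L$ and put

$$\bar X_t=\frac1L\sum_{j=0}^{L-1}X_{t+j},\qquad g_t=\sum_{j=0}^{L-1}\Big(1-\frac{j+1}L\Big)X_{t+j}.$$

Then $X_t-\bar X_t=g_t-g_{t+1}$. The bounded sequence $z_t=y_t+\beta_tg_t$ therefore obeys

$$z_{t+1}=(1-\beta_t)z_t+\beta_t\bar X_t+\beta_t^2g_t-(\beta_t-\beta_{t+1})g_{t+1}.$$

By (R), $\beta_t|z_t|\le|z_t|-|z_{t+1}|+\beta_t(|\bar X_t|+o(1))$. Multiply by $\alpha_t/\beta_t$ and use (3) to get $\mathcal S(|y_t|)\le\mathcal S(|\bar X_t|)$. By Step 1, the right side is at most the steady-state mean of $|\bar X_t|$. That mean tends to zero as $L\to\infty$, by the $L^1$ ergodic theorem. Thus $\mathcal S(|y_t|)=0$ a.s.

Define state weights by $w_0(i)=0$ and $w_{t+1}(i)=(1-\beta_t)w_t(i)+\beta_t1\{s_t=i\}$. Applying the above to these weights and to the entries of $A_t$ gives

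$$\mathcal S(\Delta_t)=0,\qquad\text{where}\quad\Delta_t=\|A_t-A\|+\sum_i|w_t(i)-\pi_i|+\beta_t. \tag{4}$$

*Step 3: a bound that is uniform in the weights.* Fix $\varrho>1$ with $\gamma\sqrt\varrho<1$. Let $W$ be a positive diagonal $N\times N$ matrix. Let $G$ be a nonnegative matrix with $\sum_jG_{ij}\le W_{ii}$ and $\sum_iG_{ij}\le\varrho W_{jj}$. We claim that $\tilde M=\Phi^\top(W-\gamma G)\Phi$ is invertible and that

$$\|\tilde M^{-1}\Phi^\top W\|\le K, \tag{5}$$

where $K$ depends only on $\Phi,\gamma,\varrho$.

Put $D=\Phi^\top W\Phi$ and $R=D^{-1}\Phi^\top W$. By Cramer's rule and the Cauchy–Binet formula, $Ry$ is a convex combination of the vectors $\Phi_J^{-1}y_J$. Here $J$ runs over the sets of $n$ rows for which $\Phi_J$ is invertible, and the coefficients are proportional to $\det(\Phi_J)^2\prod_{i\in J}W_{ii}$. So $\|R\|\le\chi:=\max_J\|\Phi_J^{-1}\|$.

Let $H=D^{-1}\Phi^\top G\Phi=R(W^{-1}G)\Phi$. Since $W^{-1}G$ is substochastic, $\|H\|\le\chi\sqrt N\|\Phi\|$. If $Hx=\lambda x$ with $0\ne x\in\mathbb C^n$, then $v=\Phi x$ satisfies

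$$|\lambda|\,v^*Wv=|v^*Gv|\le\Big(\sum_{i,j}G_{ij}|v_i|^2\Big)^{1/2}\Big(\sum_{i,j}G_{ij}|v_j|^2\Big)^{1/2}\le\sqrt\varrho\,v^*Wv.$$

Hence $|\det(I-\gamma H)|\ge(1-\gamma\sqrt\varrho)^n$. The absolute determinant is the product of the singular values, so

$$\|(I-\gamma H)^{-1}\|\le(1+\|H\|)^{n-1}(1-\gamma\sqrt\varrho)^{-n}.$$

Now $\tilde M=D(I-\gamma H)$ gives $\tilde M^{-1}\Phi^\top W=(I-\gamma H)^{-1}R$, which proves (5).

*Step 4: the gain along a trajectory.* Put $\kappa_t=\prod_{k<t}(1-\beta_k)$. Let $\omega_{k,t}=\beta_k\kappa_t/\kappa_{k+1}$ for $k<t$, and let $\omega_{t,t}=\beta_t$. By (R) there is $k_0$ such that

$$\omega_{k,t}/\omega_{k+1,t}\le\beta_k/\beta_{k+1}\le\varrho\qquad(k_0\le k<t).$$

Define a diagonal matrix $W_t$ and a matrix $G_t$ by

$$(W_t)_{ii}=\sum_{k=0}^t\omega_{k,t}1\{s_k=i\}=w_t(i)+\beta_t1\{s_t=i\},$$

$$(G_t)_{ij}=\sum_{k=k_0}^{t-1}\omega_{k,t}1\{s_k=i,\ s_{k+1}=j\}.$$

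They satisfy the row and column conditions of Step 3. The column condition uses the term $k=t$ of $W_t$, which is what the normalization supplies. Unrolling (1) gives $M_t=\tilde M_t+\kappa_tZ$, where $\tilde M_t=\Phi^\top(W_t-\gamma G_t)\Phi$ and

$$Z=-A_0-\gamma\sum_{k<k_0}\frac{\beta_k}{\kappa_{k+1}}\phi_k\phi_{k+1}^\top$$

does not depend on $t$.

The ratio $w_t(i)/\kappa_t$ is nondecreasing. By (4), $w_t(i)\ge\pi_i/2$ infinitely often. Also $\kappa_t\to0$, since $\sum\beta_t=\infty$. Hence $w_t(i)/\kappa_t\to\infty$. From (5) and the identity

$$\tilde M_t^{-1}=(\tilde M_t^{-1}\Phi^\top W_t)\,W_t^{-1}\Phi(\Phi^\top\Phi)^{-1},$$

we obtain $\kappa_t\|\tilde M_t^{-1}Z\|\to0$. For large $t$, therefore, $M_t$ is invertible and $\|M_t^{-1}\Phi^\top W_t\|\le2K$. Reading off column $i$ gives

$$\|M_t^{-1}\phi(i)\|\le\frac{2K}{w_t(i)+\beta_t1\{s_t=i\}},\qquad\text{and so}\qquad\|M_t^{-1}\phi_t\|\le\frac{2K}{w_{t+1}(s_t)}. \tag{6}$$

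*Step 5: visits to states of small weight are negligible.* Fix $i$ and write $w_t=w_t(i)$. Set

$$I_t=1\{w_{t+1}<\pi_i/2\},\qquad u_t(i)=\frac{I_t\,1\{s_t=i\}}{w_{t+1}},\qquad V_t=\log^+\frac{\pi_i}{2w_t}.$$

These are finite for large $t$. We claim that $\mathcal S(u_t(i))=0$.

Since $|w_{t+1}-w_t|\le\beta_t$, we have $I_t\le2\Delta_t/\pi_i$. Thus $\mathcal S(I_t)=0$. Take logarithms in the identity

$$\frac{(1-\beta_t)w_t}{w_{t+1}}=1-\frac{\beta_t1\{s_t=i\}}{w_{t+1}}.$$

When $I_t=1$ and $\beta_t\le1/2$, this gives

$$\beta_tu_t(i)\le V_t-V_{t+1}+2\beta_tI_t. \tag{7}$$

When $I_t=0$, inequality (7) holds because $V_{t+1}=0$.

Let $\tau(k)$ be the last time $t\le k$ with $V_t=0$. Then $\tau(k)\to\infty$, and $I_t=1$ throughout $[\tau(k),k)$. Since $\mathcal S(I_t)=0$ and $\alpha_t\to0$, the mass of $[\tau(k),k)$ tends to zero. Multiply (7) by $\alpha_t/\beta_t$, sum from $\tau(k)$, and use (3):

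$$\sum_{t=k}^{m-1}\alpha_tu_t(i)\le2\sum_{t=\tau(k)}^{k-1}\alpha_t+2\sum_{t=k}^{m-1}\alpha_tI_t .$$

The claim follows.

*Step 6: a deterministic recursion.* Suppose that $e_{t+1}=e_t+\alpha_t(B_te_t+\xi_t)$, where

$$\mathcal S(B_t+I)=\mathcal S(\xi_t)=0,\qquad\mathcal S(\|B_t\|+\|\xi_t\|)<\infty. \tag{8}$$

We show that $e_t\to0$, using only $\alpha_t\to0$ and $\sum\alpha_t=\infty$. Split the large times into consecutive maximal intervals $[k,m)$ of mass at most one. Their masses tend to one. By Gronwall's inequality, the supremum and total variation of $e_t$ on $[k,m]$ are at most $C(1+\|e_k\|)$. For $k<j\le m$, put $p_t=\prod_{t<l<j}(1-\alpha_l)$. Then

$$e_j=p_{k-1}e_k+\sum_{t=k}^{j-1}\alpha_tp_t\big((B_t+I)e_t+\xi_t\big).$$

The sequence $p_t$ is monotone and lies in $[0,1]$. Summation by parts and (8) therefore bound the last sum by $o(1)(1+\|e_k\|)$, uniformly in $j$. Taking $j=m$ gives $\|e_m\|\le\frac12\|e_k\|+o(1)$. So $e_t\to0$ along the endpoints, and the same formula gives convergence between them.

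*Step 7: conclusion.* Consider any gain for which there are $C,d>0$ such that, for large $t$,

$$\|h_t\|\le\frac C{w_{t+1}(s_t)},\qquad\text{and}\qquad\|h_t+A^{-1}\phi_t\|\le C\Delta_t\ \text{ whenever }\Delta_t\le d. \tag{9}$$

We have $1/w_{t+1}(s_t)\le2/\min_i\pi_i+\sum_iu_t(i)$ and $1\{\Delta_t>d\}\le\Delta_t/d$. Hence, for all large $t$,

$$\|h_t+A^{-1}\phi_t\|\le C\Delta_t+C\sum_iu_t(i).$$

By (4) and Step 5,

$$\mathcal S(\|h_t+A^{-1}\phi_t\|)=0. \tag{10}$$

The error $e_t=\theta_t-\theta^*$ obeys the recursion of Step 6, with $B_t=h_t\psi_t^\top$ and $\xi_t=h_t(r_t+\psi_t^\top\theta^*)$. If $h_t$ is replaced by $-A^{-1}\phi_t$, these sequences are bounded and have steady-state means $-I$ and $0$. So Step 1 and (10) give (8), and $\theta_t\to\theta^*$.

It remains to check (9). Its first condition is (6) for normalized NTD. For NTD it follows from (2) and (6) when $\eta_t$ is bounded. Its second condition holds for both algorithms because matrix inversion is Lipschitz near $A$. $\square$

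The condition $\beta_t\to0$ cannot be dropped from part (a). Take $\gamma=0$, independent uniform states in $\{1,2\}$, $\phi(i)=i$, and rewards $2$ and $-1$ in the two states. Then $\theta^*=0$. Let $\alpha_t=1/(t+1)$, $\beta_t\equiv\beta$ and $A_0=-1$, so that $|A_t|\in[1,4]$. Given the earlier states, $h_tr_t$ has mean

$$\frac1{|A_t|+\beta}-\frac1{|A_t|+4\beta}\ge\frac{3\beta}{40}.$$

The martingale part of $\sum\alpha_th_tr_t$ converges. Thus $\theta_t\to0$ would force $\theta_t\to\infty$ a.s., a contradiction.

## 3. The Newton TD Algorithm without Normalization

We now ask when the original algorithm converges with no assumption on its iterates. Let $Q_i$ be $P$ with row and column $i$ deleted, and define

$$q(P)=-\log\max_i\ \operatorname{spr}(Q_i),$$

where $\operatorname{spr}$ is the spectral radius. This is the smallest exponential cost per step of avoiding a state. It is positive by irreducibility. It is also finite: otherwise every simple cycle would visit all $N\ge2$ states, and the chain would be periodic.

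**Theorem 2** (Convergence of NTD)**.** *Assume (M). Both NTD and Zap TD satisfy $\theta_t\to\theta^*$ a.s. if either*

*(a) (A1) holds, or*

*(b) (R) holds and $\displaystyle\limsup_{t\to\infty}\frac{\beta_t\log t}{\log\log t}<q(P)$.*

Part (a) is routine. It records that (A2) is redundant in the theorem of Yao et al. Part (b) includes schedules for which (A2) is false, as Theorem 3(b) shows.

*Proof.* (a) Apply Steps 1 and 6 to $A_t-A$, with $\beta_t$ in place of $\alpha_t$ and $B_t=-I$. This gives $A_t\to A$. Hence (10) holds for both gains, and the argument following (10) applies.

(b) Choose $c,q_1,q_2,q_3$ with

$$\limsup_t\frac{\beta_t\log t}{\log\log t}<c<q_1<q_2<q_3<q(P).$$

Given any past, the probability of avoiding $i$ at the next $m$ times is at most $Ce^{-q_3m}$, for some $C\ge1$. Summing over the possible visit times, the probability of at most $\varepsilon L$ visits to $i$ in $L$ consecutive times is at most

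$$\sum_{j\le\varepsilon L}\binom LjC^{j+1}e^{-q_3(L-j)}\le e^{-q_2L},$$

for a small fixed $\varepsilon>0$ and all large $L$.

Take $L_t=\lceil(\log t)/q_1\rceil$. By Borel–Cantelli, a.s. every state is visited at least $\varepsilon L_t$ times in $[t-L_t,t)$ for all large $t$. Since $\beta_t$ is eventually nonincreasing,

$$\frac{w_t(i)}{\beta_t}\ge\varepsilon L_t(1-\beta_{t-L_t})^{L_t}\ge\frac\varepsilon{q_1}(\log t)^{1-c/q_1}\longrightarrow\infty.$$

By (6), $\beta_t\|M_t^{-1}\phi_t\|\to0$. Therefore $-A_t=M_t-\beta_t\phi_t\phi_t^\top$ is eventually invertible and $\eta_t\to1$. Theorem 1(b) now covers NTD.

For Zap TD, the identity

$$-A_t^{-1}=(I+\eta_t\beta_tM_t^{-1}\phi_t\phi_t^\top)M_t^{-1}$$

and (6) give $\|A_t^{-1}\phi(i)\|\le C/w_t(i)$ for every $i$ and large $t$. At time $t+1$ with $i=s_t$, this is the first condition of (9). The second follows from $\|A_{t+1}-A_t\|\le C\beta_t$. $\square$

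The next theorem shows that the order $\log\log t/\log t$ is sharp, and that for NTD the constant $q(P)$ is sharp for each chain. It also shows that Theorem 1(a) fails without normalization, even for the usual polynomial step-sizes.

**Theorem 3** (Divergence of NTD)**.**

*(a) Let $\alpha_t\ge t^{-a}$ eventually, for some $a\in(0,1)$. Let $\beta_t\to0$ be eventually nonincreasing, with $\limsup_t\beta_t\log t/\log\log t>0$. There is a problem with three states, drawn independently, and one feature on which NTD and Zap TD are both unbounded a.s.*

*(b) For every irreducible aperiodic $P$, there is a problem with this chain and one feature that has two properties. First, (A2) fails a.s. whenever $\beta_t$ is eventually nonincreasing and $\beta_t\log t\to\infty$. Second, if eventually $\beta_t=c\log\log t/\log t$ and $\alpha_t=(\log t)^{-p}$, with $1<p<c/q(P)$, then (M) and (R) hold and NTD is unbounded a.s.*

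*(c) Let $\alpha_t=1/(t+2)$ and $\beta_t=(t+2)^{-\rho}$, with $0<\rho<1$. There is a two-state problem satisfying (E) on which NTD is unbounded a.s.*

*Proof.* In every example $n=1$, $A_0=-1$, and the rewards are independent uniform signs, independent of the states. It suffices to show that

$$\limsup_t\alpha_t|h_t|=\infty\quad\text{a.s.} \tag{11}$$

To see this, condition on the states and choose times along which $\alpha_t|h_t|\to\infty$. Given the earlier rewards, $|\delta_t|=|r_t+\psi_t\theta_t|\ge1$ with probability at least $1/2$. By conditional Borel–Cantelli, this happens at infinitely many of the chosen times. The increments of $\theta_t$ are then unbounded.

(a) By monotonicity, there are $c>0$ and infinitely many $T$ such that $\beta_t\ge c\log\log T/\log T$ on $[T,2T]$. All limits below are along these $T$. Put $\sigma=(1-a)/4$ and $\nu=c\sigma/4$. Take independent states in $\{0,1,2\}$, with $\phi(i)=i$. State $0$ has probability $e^{-\nu}$, and the other two states are equally likely. We choose $\gamma\in(1/2,1)$ by a category argument.

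Let $m=\lceil\log^2T\rceil$ and $\varepsilon=T^{-a-\sigma}$. Cut $[T,2T]$ into disjoint blocks $\{t-m,\dots,t\}$, discarding any remainder. Call a block *flat* if $\beta_{t-m}\le(1+T^{-1/2})\beta_t$. Since $\beta_T/\beta_{2T}\le\log T$, only $O(T^{1/2}\log\log T)$ blocks are not flat. So at least $T/(2m)$ blocks are flat. The sum

$$\hat A_t(\gamma)=\sum_{k=t-m}^{t-1}\omega_{k,t}\phi_k(\gamma\phi_{k+1}-\phi_k)$$

depends only on the states in its block. As $|A_k|\le4$ for all $k$, we have $|A_t-\hat A_t|\le4T^{-c\log\log T}\le\varepsilon$.

Fix an open interval $J\subset(1/2,1)$ and $\gamma_0\in J$. For a flat block ending at $t$, write $\beta=\beta_t$ and

$$\ell_1=\Big\lceil\frac2\beta\log\frac1\beta\Big\rceil,\qquad\ell_2=\Big\lceil\frac1\beta\log\frac4{2\gamma_0-1}\Big\rceil .$$

Consider the event that the block ends with the word

$$\underbrace{0\cdots0}_{\ell_1}\ 2\ \underbrace{0\cdots0}_{\ell_2}\ 1\ 2 .$$

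For large $T$, the word has length at most $(3/c)\log T\le m$. Its probability is thus at least a constant times $T^{-3\sigma/4}$, and hence at least $T^{-\sigma}$. On this event, $\hat A_t(\gamma_0)$ has three contributions:

- The transition $1\to2$ contributes $\beta(2\gamma_0-1)(1+o(1))$.
- The transition $2\to0$ contributes $-4\beta e^{-\beta\ell_2}(1+o(1))=-\beta(2\gamma_0-1)(1+o(1))$.
- The terms before the word contribute at most $4(1-\beta)^{\ell_1}\le4\beta^2$ in absolute value.

So $\hat A_t(\gamma_0)=o(\beta)$, uniformly over flat blocks and over the states preceding the word. As a function of $\gamma$, $\hat A_t$ is affine with slope in $[2\beta,4]$. Its root is therefore $\gamma_0+o(1)$, and $\{\gamma\in J:|\hat A_t(\gamma)|<\varepsilon\}$ has length at least $\varepsilon/2$.

Let $\mathcal E_t(\gamma)=\{s_{t-1}=1,\ s_t=2,\ |\hat A_t(\gamma)|<\varepsilon\}$. Summing over flat blocks and using Fubini's theorem,

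$$\int_J\sum_t\Pr(\mathcal E_t(\gamma))\,d\gamma\ge\frac T{2m}\,T^{-\sigma}\,\frac\varepsilon2=\frac{T^{2\sigma}}{4m}\longrightarrow\infty.$$

For fixed $\gamma$ these events are independent. Hence there are $\gamma_T\in J$ such that

$$\Pr\Big(\bigcup_t\mathcal E_t(\gamma_T)\Big)\to1. \tag{12}$$

For $k\ge1$, define

$$\mathcal H_k(\gamma)=\{\text{for some }t\ge k:\ s_{t-1}=1,\ s_t=2,\ |A_t(\gamma)|<t^{-a}/k\},$$

$$U_k=\{\gamma\in(1/2,1):\Pr(\mathcal H_k(\gamma))>1-1/k\}.$$

On each path, the set of $\gamma$ for which $\mathcal H_k(\gamma)$ occurs is open. By Fatou's lemma, $U_k$ is open. On $\mathcal E_t(\gamma)$ we have $|A_t|<2\varepsilon\le t^{-a}/k$ for large $T$, so (12) shows that $U_k$ is dense.

For each finite state sequence, $A_t(\gamma)$ is affine in $\gamma$ and negative at $\gamma=0$. Only countably many $\gamma$ can therefore make some $A_t$ vanish. By Baire's theorem, there is $\gamma\in\bigcap_kU_k$ outside this countable set. The events $\mathcal H_k(\gamma)$ decrease in $k$ and their probabilities tend to one, so each has probability one. This gives (11) for NTD at the times $t$ occurring in these events, and for Zap TD at the times $t-1$.

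(b) Write $q=q(P)$, let $i$ attain the maximum in its definition, and put $\phi(j)=1\{j=i\}$. Then $-1\le A_t<0$. If $\beta_k$ is nonincreasing on $[t-L,t]$ and the chain avoids $i$ on $[t-L,t)$, then

$$|A_t|\le e^{-\beta_tL}. \tag{13}$$

We use the classical argument for long runs (Erdős & Rényi, 1970). Fix $q_1>q$ and let $L=\lceil(\log T)/q_1\rceil$. Choose $m_0$ such that all entries of $P^{m_0}$ are at least some $p_0>0$. Some row sum of $Q_i^L$ is at least $e^{-qL}$. Given any past, a block of $L+2m_0$ transitions therefore contains $L$ consecutive non-visits followed by a visit to $i$, with probability at least $p_0^2e^{-qL}$.

The interval $[T,2T)$ contains order $T/\log T$ such blocks. The probability that all of them fail is at most $\exp(-T^{1-q/q_1}/(C\log T))$, which is summable over $T=2^k$. By (13), a.s. there are infinitely many $t$ with

$$s_t=i,\qquad|A_t|\le\exp\big(-\beta_t\log(t/2)/q_1\big).$$

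If $\beta_t\log t\to\infty$, then $\liminf|A_t|=0$. So (A2) fails, and $A_t$ does not converge to $A$. For the second assertion, choose $q_1<c/p$. At these times $\alpha_t|h_t|\ge(\log t)^{c/q_1-p-o(1)}\to\infty$, which is (11).

(c) Fix $\zeta\in(1,1/\rho)$. Let $s_t\in\{0,1\}$ indicate the renewals of a stationary renewal process whose gaps satisfy $\Pr(\Gamma_j\ge x)=x^{-\zeta}$ for integers $x\ge1$. The mean gap $\mu$ is finite, so (E) holds. Put $\phi_t=s_t$.

By the second Borel–Cantelli lemma, $\Gamma_j\ge j^{1/\zeta}$ infinitely often. The $j$th gap ends at a time $t_j\sim\mu j$. For these $j$, (13) gives $|A_{t_j}|\le\exp(-j^{1/\zeta-\rho}/C)$, while $\alpha_{t_j}$ is of order $1/j$. This proves (11). $\square$

Theorems 2(b) and 3(a) together give an exact condition.

**Corollary 1** (Exact step-size condition)**.** *Assume (R), and let $t^{-a}\le\alpha_t=o(1/\log t)$ for large $t$ and some $a\in(0,1)$. NTD converges a.s. to $\theta^*$ for every problem satisfying (M) and every initialization if and only if*

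$$\beta_t=o\Big(\frac{\log\log t}{\log t}\Big).$$

*The same holds for Zap TD.*

For $\alpha_t$ of order $1/t$, Theorem 2(b) shows that this condition is still sufficient under (R). We have not determined the exact condition in that case.
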